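\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\DontPrintSemicolon
\SetArgSty{upshape}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\bigo}{\mathcal{O}}
\newcommand{\unv}{\mathrm{U}(G,C,p)}

\title{Warm-Starting All-Pairs Shortest Paths, Two Hops at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Polak and Schmidt (2026) showed that All-Pairs Shortest Paths (APSP) can be solved in time $\bigo(n^{2.83}+\eta n)$ given a prediction of good intermediate vertices for each pair of vertices. Here $\eta$ counts the pairs whose distance estimate, derived from the prediction, is wrong or cannot be verified. We give a simpler proof of their theorem, for all values of its parameters.

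The most involved part of the original proof is the repair of wrong estimates. We replace it with one observation: on a shortest path with the fewest edges, any two vertices that are two hops apart violate the triangle inequality. It is therefore enough to run the textbook Dijkstra algorithm on the graph of pairs that failed verification. The same argument shows that wrong estimates need not be counted in $\eta$, which answers the first open problem of Polak and Schmidt.
\end{abstract}

\section{Introduction}

In the All-Pairs Shortest Paths (APSP) problem, the input is a weighted directed graph on $n$ vertices and the output is its matrix of distances. The Floyd--Warshall algorithm~\cite{Floyd} takes time $\bigo(n^3)$. This was conjectured to be essentially optimal until Alman and Vassilevska Williams~\cite{AVW} found a truly subcubic algorithm. Shortly before that, Polak and Schmidt~\cite{PS} proved that time $\bigo(n^{2.83})$ suffices if the input comes with a good \emph{prediction}, learned for instance from similar graphs. To our knowledge, this bound has not been reached without predictions. Their algorithm is correct for every prediction, and it spends $\bigo(n)$ extra time on each pair of vertices for which the prediction fails. Recovering from these failures is the delicate part of their proof.

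\begin{center}\itshape
Can an off-the-shelf shortest path algorithm do the recovery?
\end{center}

We show that it can, and that the running time bound improves as a result.

\paragraph{What is known about verification?}
Testing a matrix for the triangle inequality is subcubically equivalent to APSP itself~\cite{VWW}. This is why the prediction in~\cite{PS} is not a distance matrix. It is modeled on the witness in a co-nondeterministic algorithm of Chan, Vassilevska Williams, and Xu~\cite{CVX}, who combine Fredman's trick~\cite{Fredman} with the dominance product~\cite{Matousek}. We verify by the same method.

\paragraph{What is known about repair?}
Apart from~\cite{PS}, the closest work is that of Gilbert and Jain~\cite{GJ} on metric repair. They propose to restrict Floyd--Warshall using a given list of all violated triangles. We only have a superset of the violating \emph{pairs}, each of which may lie in $\Theta(n)$ violated triangles. Our repair time has the same form as the $\bigo(nm^*+n^2\log n)$ bound of Karger, Koller, and Phillips~\cite{KKP}, where $m^*$ counts the edges lying on shortest paths. The parameters differ, however: a metric has $m^*=\Theta(n^2)$ and no violating pair.

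\subsection{Our contribution}

We first recall the definitions of~\cite{PS}. Let $G=(V,E,w_G)$ be a directed graph with $n$ vertices and no negative cycle, and let $d$ be its distance matrix. We view $w_G$ as a matrix, with $0$ on the diagonal and $\infty$ for missing edges.

\paragraph{Certificate.}
The prediction is a \textbf{\emph{certificate}} $C$, which assigns to each pair $(u,v)\in V^2$ a set $C[u,v]\subseteq V$ of $q$ vertices. Nothing else is assumed about these sets.

\paragraph{Distance estimate matrix.}
For a matrix $X\in(\mathbb{R}\cup\{\infty\})^{V\times V}$, let
\[
F(X)[u,v] := \min\Big\{w_G(u,v),\ \min_{c\in C[u,v]}\big(X[u,c]+X[c,v]\big)\Big\}.
\]
The \textbf{\emph{distance estimate matrix}} $D=D_{G,C}$ is the entrywise largest matrix with $d\le D$ and $D=F(D)$. Our proof also shows that it exists. We write
\[
\ell_{uv}(w) := D[u,w]+D[w,v]
\]
for the estimated cost of going from $u$ to $v$ through $w$.

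\paragraph{Error definition.}
For an integer $1\le p\le q$, the set of \textbf{\emph{unverifiable pairs}} is\footnote{In~\cite{PS} this is phrased with the \emph{detours} $\ell_{uv}(w)-D[u,v]$, which are ordered in the same way as the values $\ell_{uv}(w)$. Using $\ell_{uv}$ avoids the expression $\infty-\infty$ when $D[u,v]=\infty$. This reading cannot increase $\eta$: such a pair is unverifiable only if some $\ell_{uv}(w)$ is finite, and then $D[u,v]\ne d(u,v)$ anyway.}
\[
\unv := \Big\{(u,v) : \text{some } w\in V\setminus C[u,v] \text{ has } \big|\{c\in C[u,v] : \ell_{uv}(c)\le \ell_{uv}(w)\}\big|<p\Big\},
\]
and the \textbf{\emph{prediction error}} is
\[
\eta := \big|\{(u,v) : D[u,v]\ne d(u,v)\}\cup\unv\big|.
\]

\begin{theorem}\label{thm:main}
Given an $n$-vertex graph $G$, a certificate $C$ with sets of size $q\le n$, and a parameter $p\le q$, one can solve APSP in $G$ in time
\[
\bigo\big(n^2(q+\log n)+n^{3.66}/p+|\unv|\cdot n\big).
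\]
In particular, the time is $\bigo(n^{2.83}+\eta n)$ when $p=\Theta(n^{0.83})$ and $q=\Theta(p)$.
\end{theorem}

The main theorem of Polak and Schmidt~\cite[Theorem~1]{PS} has $\eta$ in place of $|\unv|$, so it follows from $|\unv|\le\eta$. The algorithm is deterministic, with one exception that it shares with~\cite{PS}: negative \emph{real} weights are removed by one call to a randomized single-source algorithm.

\paragraph{Algorithm outline.}
Call a pair $(u,v)$ \textbf{\emph{broken}} if $\ell_{uv}(w)<D[u,v]$ for some $w\in V$. We keep the three stages of~\cite{PS}.

Stage~1 computes $D$. The algorithm is the one in~\cite{PS}, which is an instance of Knuth's generalization of Dijkstra's algorithm~\cite{Knuth}. We include a short proof.

Stage~2 finds a set $U\subseteq\unv$ that contains all broken pairs. The test applied to each pair comes from~\cite{CVX,PS}. Polak and Schmidt first build a hitting set, whose size they bound by the probabilistic method and the approximation guarantee for set cover. We use a single greedy loop, for which the standard averaging argument suffices.

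Stage~3 computes $d$ from $D$ and $U$, and it holds the new idea and the main simplification. In~\cite{PS}, this stage keeps a priority queue of all pairs and a growing set of marked pairs, with separate relaxation rules for marked and unmarked pairs. Its analysis needs an auxiliary lemma, three interdependent invariants, and a charging argument. We need none of these. We treat $U$ as the edge set of a fixed graph, in which an edge stands for two hops in $D$, and run Dijkstra's algorithm on it $n$ times.

\subsection{An open problem of Polak and Schmidt}

Open Problem~1 in~\cite{PS} asks whether the wrong estimates can be dropped from the definition of $\eta$. Theorem~\ref{thm:main} shows that they can, and the difference can be large. Let $G$ be a directed path $v_1,\dots,v_n$ with unit weights, let $q<n$, and take any certificate with $v_{i+1}\notin C[v_i,v_{i+2}]$ for all $i$. Then $F(w_G)=w_G$, so $D=w_G$ and $\eta\ge\binom{n-1}{2}$. On the other hand, $\ell_{v_iv_j}$ takes a finite value only if $0\le j-i\le2$, so $|\unv|\le3n$.

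\subsection{Notation and preliminaries}

Inequalities between matrices are entrywise. As in~\cite{PS}, weights are polynomially bounded integers on the word RAM, or reals on the real RAM. The three stages access weights only through addition, subtraction, and comparison.

We use linear-time selection~\cite{BFPRT} and Fibonacci heaps~\cite{FT}. A Fibonacci heap on $N$ items supports insertion and decrease-key in amortized time $\bigo(1)$, and extract-min in amortized time $\bigo(\log N)$. With it, Dijkstra's algorithm takes time $\bigo(m+n\log n)$ on $m$ edges of non-negative weight. The only other tool in the three stages is the dominance product, which is a black box in~\cite{PS} as well.

\begin{fact}[Dominance product~\cite{Matousek,Yuster,GS}]\label{fact:dom}
Given $n\times n$ matrices $A$ and $B$ over $\mathbb{R}\cup\{\pm\infty\}$, the numbers $|\{w : A[u,w]<B[w,v]\}|$ for all $u,v$ can be computed deterministically in time $\bigo(n^{2.6598})$.
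\end{fact}

This exponent is from Gold and Sharir~\cite[Section~4.1]{GS}, who state it for finite entries and non-strict inequalities. To get the form above, replace the entries by their ranks, count the $w$ with $B[w,v]\le A[u,w]$, and subtract from $n$.

\subsection{Organization}

Sections~\ref{sec:one}, \ref{sec:two}, and~\ref{sec:three} cover the three stages and assume that all weights are non-negative. Section~\ref{sec:neg} removes this assumption.

\section{Stage 1: Estimating the distances}\label{sec:one}

A \emph{rule} is a triple $(u,c,v)$ with $c\in C[u,v]$, and its \emph{inputs} are the pairs $(u,c)$ and $(c,v)$. We apply a rule whenever one of its inputs becomes final.

\begin{lemma}\label{lem:one}
The matrix $D_{G,C}$ can be computed in time $\bigo(n^2(q+\log n))$.
\end{lemma}

\begin{algorithm}[ht]
\caption{Stage 1, following~\cite{Knuth,PS}}\label{alg:one}
$X\gets w_G$\;
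$Q\gets$ Fibonacci heap of all pairs $(u,v)$, where the key of $(u,v)$ is always $X[u,v]$\;
\While{$Q\ne\emptyset$}{
  extract a pair $e$ of minimum key from $Q$\;
  \ForEach{rule $(u,c,v)$ that has $e$ as an input}{
    $X[u,v]\gets\min\{X[u,v],\,X[u,c]+X[c,v]\}$\;
  }
}
\Return{$X$}
\end{algorithm}

\begin{proof}
We run Algorithm~\ref{alg:one}, after listing for each pair the rules that have it as an input.

\medskip\noindent\textbf{Running time.}
There are $n^2$ extractions, and each of the $n^2q$ rules is applied at most twice.

\medskip\noindent\textbf{Correctness.}
While we process a pair of key $\kappa$, every value written is at least $\kappa$, because one summand is $\kappa$ and the other is non-negative. So keys are extracted in non-decreasing order, and no entry changes after its extraction. Each rule is therefore applied at a time when both its inputs are final, and the output satisfies $X\le F(X)$.

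Now let $Y$ be any matrix with $Y\le F(Y)$. Then $Y\le X$ holds initially. It is preserved by every update, since $Y[u,v]\le Y[u,c]+Y[c,v]\le X[u,c]+X[c,v]$. Thus the output $X$ is the largest matrix with $X\le F(X)$. In particular, it is at least $d$ and at least every fixed point of $F$. As $F$ is monotone, we may also take $Y=F(X)$, which gives $X=F(X)$. Hence $X=D_{G,C}$.
\end{proof}

\section{Stage 2: Finding the broken pairs}\label{sec:two}

For each pair we pick a good vertex $r$ in its certificate, and test whether some vertex outside the certificate is better than $r$. All pairs that pick the same $r$ share one dominance product.

\begin{lemma}\label{lem:two}
Given $D=D_{G,C}$, $C$, and $p$, one can compute in time $\bigo(n^2q+n^{3.66}/p)$ a set $U\subseteq\unv$ that contains every broken pair.
\end{lemma}

\begin{algorithm}[ht]
\caption{Stage 2, with the counting test of~\cite{CVX,PS}}\label{alg:two}
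$S[u,v]\gets$ $p$ vertices of $C[u,v]$ with the smallest $\ell_{uv}$ (ties arbitrary), for all $u,v$\;
$P\gets V^2$, \ $U\gets\emptyset$\;
\While{$P\ne\emptyset$}{
  $r\gets$ a vertex that lies in $S[u,v]$ for the most pairs $(u,v)\in P$\;
  $N[u,v]\gets|\{w\in V : \ell_{uv}(w)<\ell_{uv}(r)\}|$, for all $u,v$\;
  \ForEach{$(u,v)\in P$ with $r\in S[u,v]$}{
    remove $(u,v)$ from $P$\;
    \lIf{$N[u,v]>|\{c\in C[u,v] : \ell_{uv}(c)<\ell_{uv}(r)\}|$}{add $(u,v)$ to $U$}
  }
}
\Return{$U$}
\end{algorithm}

\begin{proof}
We run Algorithm~\ref{alg:two}. The matrix $N$ is a dominance product by Fredman's trick:\footnote{As in~\cite{PS}, set $A[u,w]=+\infty$ whenever $D[u,w]=\infty$, and $B[w,v]=-\infty$ whenever $D[w,v]=\infty$. Then both sides are false if $\ell_{uv}(w)=\infty$, and both are true if $\ell_{uv}(w)<\infty=\ell_{uv}(r)$.}
\[
\ell_{uv}(w)<\ell_{uv}(r)
\iff
\underbrace{D[u,w]-D[u,r]}_{A[u,w]}<\underbrace{D[r,v]-D[w,v]}_{B[w,v]}.
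\]

\noindent\textbf{Running time.}
Each set $S[u,v]$ contains $p$ of the $n$ vertices, so by averaging, each round removes at least a $p/n$ fraction of $P$. Hence there are $\bigo((n/p)\log n)$ rounds, and by Fact~\ref{fact:dom} their dominance products take total time $\bigo(n^{3.66}/p)$. For each vertex $r$ we keep a doubly linked list of the pairs $(u,v)\in P$ with $r\in S[u,v]$, together with its length. Choosing $r$ then takes time $\bigo(n)$ per round. The remaining work is $\bigo(q)$ per pair: we select $S[u,v]$, insert the pair into $p$ lists, delete it from them, and test it once.

\medskip\noindent\textbf{Correctness.}
Fix a pair $(u,v)$, and let $r\in S[u,v]$ be the vertex of the round that removes it. The pair enters $U$ if and only if some $w\notin C[u,v]$ has $\ell_{uv}(w)<\ell_{uv}(r)$.

If the pair is broken, then some $w$ satisfies $\ell_{uv}(w)<D[u,v]\le\min_{c\in C[u,v]}\ell_{uv}(c)$. This $w$ lies outside $C[u,v]$ and is better than $r$, so $(u,v)\in U$.

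If the pair enters $U$ because of $w$, then every $c\in C[u,v]$ with $\ell_{uv}(c)\le\ell_{uv}(w)$ is strictly better than $r$, so it lies in $S[u,v]\setminus\{r\}$. There are thus fewer than $p$ such $c$, and $(u,v)\in\unv$.
\end{proof}

\section{Stage 3: Recovering the distances}\label{sec:three}

This stage does not use the certificate, and it never needs to find out which estimates are wrong.

\begin{lemma}\label{lem:three}
Given a matrix $D$ with $d\le D\le w_G$, and a set $U\subseteq V^2$ that contains every broken pair of $D$, one can compute $d$ in time $\bigo(n|U|+n^2\log n)$.
\end{lemma}

\begin{algorithm}[ht]
\caption{Stage 3}\label{alg:three}
$H\gets$ the graph $(V,U)$ in which the edge $(x,z)$ has weight $\min_{y\in V}\,(D[x,y]+D[y,z])$\;
\ForEach{$s\in V$}{
  $H_s\gets H$ plus a new vertex $s'$ with an edge $(s',v)$ of weight $D[s,v]$ for each $v\in V$\;
  run Dijkstra's algorithm in $H_s$ from $s'$, and output the result as row $s$\;
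}
\end{algorithm}

\begin{proof}
We run Algorithm~\ref{alg:three}.

\medskip\noindent\textbf{Running time.}
Each edge weight of $H$ takes time $\bigo(n)$ to compute. Each of the $n$ runs of Dijkstra's algorithm takes time $\bigo(|U|+n\log n)$.

\medskip\noindent\textbf{Correctness.}
We show that the distance from $s'$ to $t$ in $H_s$ equals $d(s,t)$. Think of $s'$ as a copy of $s$. Since $D\ge d$, every edge of $H_s$ weighs at least the distance in $G$ between its endpoints. So no path from $s'$ to $t$ is shorter than $d(s,t)$.

Conversely, let $d(s,t)<\infty$. Choose a sequence $s=v_0,v_1,\dots,v_k=t$ with
\[
D[v_0,v_1]+\dots+D[v_{k-1},v_k]\le d(s,t)
\]
and with $k\ge 0$ as small as possible. Such a sequence exists because $D\le w_G$. For $0<i<k$, the pair $(v_{i-1},v_{i+1})$ is broken, as otherwise we could delete $v_i$. It is therefore an edge of $H$, of weight at most $D[v_{i-1},v_i]+D[v_i,v_{i+1}]$. Hence $H_s$ contains the walk
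\[
s',v_1,v_3,\dots,v_k \quad\text{if $k$ is odd,}
\qquad\qquad
s',v_0,v_2,\dots,v_k \quad\text{if $k$ is even.}
\]
Its weight is at most $d(s,t)$, where in the even case we use $D[s,s]=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} for non-negative weights]
Compute $D$ by Lemma~\ref{lem:one} and $U$ by Lemma~\ref{lem:two}. Since $d\le D=F(D)\le w_G$, Lemma~\ref{lem:three} applies and yields $d$. As $|U|\le|\unv|$, the three running times add up to the stated bound.
\end{proof}

\section{Allowing negative edge weights}\label{sec:neg}

Like~\cite{PS}, we use Johnson's reweighting~\cite{Johnson}. Let $\phi(v):=\min_{u\in V} d(u,v)$, and for a matrix $X$ let $X^\phi[u,v]:=X[u,v]+\phi(u)-\phi(v)$. The graph $G'$ with weight matrix $w_G^\phi$ has non-negative weights, and its distance matrix is $d^\phi$.

The map $X\mapsto X^\phi$ is an order isomorphism, and it shifts each sum $X[u,w]+X[w,v]$ by $\phi(u)-\phi(v)$, regardless of $w$. So it takes the fixed points of $F$ for $G$ exactly to those for $G'$, which gives $D_{G',C}=D_{G,C}^\phi$. It also preserves all comparisons between values of $\ell_{uv}$, which gives $\mathrm{U}(G',C,p)=\unv$. We can thus solve APSP in $G'$ with the same certificate, within the bound of Theorem~\ref{thm:main}, and undo the shift.

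Finding $\phi$ is one single-source shortest path computation, from a new vertex with zero-weight edges to all of $V$. On $m$ edges, this takes deterministic time $\bigo(m\sqrt n\log n)$ for polynomially bounded integer weights~\cite{Goldberg}, and randomized time $\tilde{\bigo}(mn^{4/5})$ for real weights~\cite{HJQ}. Both are $\bigo(n^{2.83})$. This is within the bound for all $p\le q$, because
\[
n^2q+n^{3.66}/p\ \ge\ n^2p+n^{3.66}/p\ \ge\ 2n^{2.83}.
\]
The proof of Theorem~\ref{thm:main} is complete. \qed

\end{document}
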